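\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=27mm]{geometry}

\newtheorem*{theorem}{Theorem}
\newtheorem*{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\bra}{\langle}
\newcommand{\ket}{\rangle}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\bA}{\boldsymbol{A}}
\newcommand{\bB}{\boldsymbol{B}}
\newcommand{\bJ}{\boldsymbol{J}}
\newcommand{\bb}{\boldsymbol{b}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\he}{\hat\epsilon}
\newcommand{\av}{\overline}

\title{\bf A Direct Proof of the Macroscopic Laws of\\ Perceptron Learning with Structurally Biased Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

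\begin{document}
\maketitle

\begin{abstract}
\noindent
We prove the three-phase description of on-line perceptron learning from biased binary inputs which Rae, Heimel and Coolen obtained by formal expansion of a master equation. Two changes of variable separate the slow motion from the fast one. Phase I then follows from a conservation law, phase II is a birth--death chain, and phase III is an average over the equilibrium of that chain. We recover their laws for phases I and II, their flow equations and diffusion coefficient for phase III, and the persistent fluctuations of the generalisation error. Two of their assertions about phase III need amending: the bias overlap has an additional drift, and the remaining order parameters, although they obey the stated flow equations, need not be deterministic. We show that both amendments are necessary.
\end{abstract}

\tableofcontents

\section{Introduction}

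The classical convergence proof for Rosenblatt's perceptron \cite{rosenblatt,novikoff} follows just two numbers, the squared length $Q$ of the student vector and its overlap $R$ with the teacher. For unbiased inputs of large dimension $N$ these two numbers determine the whole learning curve, through closed differential equations; see \cite{mace} for a review. Reents and Urbanczik \cite{reents} gave conditions under which such equations hold rigorously. General limit theorems for stochastic gradient descent were proved by Ben Arous, Gheissari and Jagannath \cite{bgj}, and Gheissari and Jagannath \cite{gj} have treated non-Gaussian product data, for smooth losses and mean vectors of bounded length.

Inputs in which every component has a fixed non-zero mean behave differently. The mean vector $\bA$ has length of order $\sqrt N$, and a single update changes the student's overlap $S$ with $\bA$ by a finite amount. Sollich and Barber \cite{sollich} studied input bias in linear networks. For the perceptron rule, Rae, Heimel and Coolen \cite{rhc} found three phases, lasting of order $\sqrt N$, $1$ and $N$ steps. In the first $S$ falls to order one. In the second it equilibrates on a lattice. In the third $Q$ and $R$ evolve, while the lattice performs a random walk (an observation they credit to Sollich). Their derivation, the only one we know of, is formal. It takes the local fields to be Gaussian, expands a Fourier representation of the master equation in each phase, and expresses the result through twenty-four tabulated coefficients.

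In this paper we replace that calculation by two substitutions. Instead of $Q$ we use the squared length $q$ of the part of the student orthogonal to $\bA$, and we give the position $s$ of the lattice an equation of its own. The variables $(q,R,s)$ are slow in all three phases, with bounded limiting drifts. One computation of a single update then serves throughout, and only two Gaussian averages have to be evaluated. The rest is an elementary instance of Khasminskii's averaging principle \cite{khasminskii}. The appendices supply two things not attempted in \cite{rhc}: the reason why the fields are Gaussian, and the mean step of the random walk.

That mean step is set to zero in \cite{rhc}, where it is also asserted that $Q$ and $R$ are deterministic in phase III. Both statements are false in general, as we show in section \ref{sec:III}. We prove the three-phase laws of \cite{rhc} with these two points corrected.

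\section{Definitions}

Fix $\eta>0$ and $0<|a|<1$, and put $\sigma=\sqrt{1-a^2}$ and $\delta=\eta a^2$. The inputs $\bxi_0,\bxi_1,\ldots\in\{-1,1\}^N$ are independent, with independent components of mean $a$. We write $\bxi=\bA+\bv$, where $\bA=a(1,\ldots,1)$. Given a teacher vector $\bB$ with $|\bB|=1$, the student follows the rule
\begin{equation}
\bJ_{m+1}=\bJ_m+\frac{\eta}{N}\,\epsilon_m\bxi_m,\qquad
\epsilon_m=\tfrac12\big[\sgn(\bB\cdot\bxi_m)-\sgn(\bJ_m\cdot\bxi_m)\big],
\label{rule}
\end{equation}
with $\sgn 0=1$. A step with $\epsilon_m\neq0$ is an \emph{update}. Brackets $\bra\cdots\ket$ denote the average over the next input, given the past $\cF_m$. The generalisation error is $\bra\epsilon^2\ket$.

The observables of \cite{rhc} are $Q=|\bJ|^2$, $R=\bJ\cdot\bB$ and $S=\bJ\cdot\bA$. With $\perp$ denoting projection orthogonal to $\bA$, we add
\[
q=|\bJ^\perp|^2=Q-\frac{S^2}{a^2N},\qquad
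s_m=s_0+\frac{\eta}{N}\sum_{j<m}\epsilon_j\,\bA\cdot\bv_j ,
\]
where $s_0$ is a point of $S_0+\delta\Z$. By (\ref{rule}), $S_m\in s_m+\delta\Z$ for every $m$.

We assume that, as $N\to\infty$,
\begin{equation}
\begin{gathered}
\|\bB\|_\infty+\|\bJ_0\|_\infty=o(N^{-2/5}),\qquad \bB\cdot\bA\to\sigma\beta,\\
(q_0,R_0,S_0/\sqrt N)\to(q_*,R_*,\widetilde S_*),\qquad 0\le R_*<\sqrt{q_*}.
\end{gathered}
\label{H1}
\end{equation}
A condition of the first kind is implicit in any use of Gaussian fields. The others include the initial scaling of \cite{rhc}, where $R_*=0$. For phase III we also assume that two further numbers have limits:
\begin{equation}
s_0\to s_*,\qquad \tfrac12\bra(\bA\cdot\bv)\sgn(\bB\cdot\bxi)\ket\to\gamma .
\label{H2}
\end{equation}
Random $\bB$ and $\bJ_0$, independent of the inputs, are covered by conditioning; convergence in law suffices, by Skorokhod's representation. For the usual random teachers $\beta$ is a Gaussian variable, which accounts for sample-to-sample fluctuations, and $\gamma=\beta\varphi(\beta)$ (appendix \ref{app:drift}). Here $\varphi$ and $\Phi$ are the standard Gaussian density and distribution function. We also write $K=2\Phi-1$.

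The limit laws involve the following functions of $Y=(q,R,S)\in\cD\times\RR$, where $\cD=\{q>R^2\}$. Put $\omega=R/\sqrt q$ and $u=S/(\sigma\sqrt q)$. Let $\bra\cdots\ket_G$ be the average over standard Gaussian variables $x,y$ with correlation $\omega$, and set
\[
\he=\tfrac12\big[\sgn(\beta+y)-\sgn(u+x)\big],\qquad
p_\pm=\text{Prob}(\he=\pm1),\qquad E_g=p_++p_- .
\]
Gaussian integration by parts gives the two averages that we need:
\begin{equation}
\bra\he x\ket_G=\omega\varphi(\beta)-\varphi(u),\qquad
\bra\he y\ket_G=\varphi(\beta)-\omega\varphi(u).
\label{gauss}
\end{equation}

The \emph{frozen chain} keeps $(q,R)$ fixed, moves $S$ to $S\pm\delta$ with probability $p_\pm$, and otherwise stays where it is. On each lattice $s+\delta\Z$ let $\pi$ be the probability distribution defined by
\begin{equation}
\pi(S+\delta)\,p_-(S+\delta)=\pi(S)\,p_+(S);
\label{balance}
\end{equation}
we check in section \ref{sec:II} that it exists. The average of $f(q,R,S)$ over $\pi$ is written $\av f(q,R,s)$, and is $\delta$-periodic in $s$. Summing (\ref{balance}) gives $\av{p_+}=\av{p_-}$.

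\section{From Single Updates to Macroscopic Laws}

\begin{theorem}
Assume {\rm(\ref{H1})}. Let $L$ be a sufficiently large constant, and $\nu$ the first $m$ with $|S_m|\le L$.

\smallskip\noindent
{\rm\bf I.} Let $\pm$ be the sign of $\widetilde S_*$, and $\tau_*=2|\widetilde S_*|/(\delta[1\mp K(\beta)])$. Then $\nu/\sqrt N\to\tau_*$ in probability. At $m=\lfloor\tau\sqrt N\rfloor$, in probability and uniformly in $\tau\le\tau_*$,
\[
\frac{S_m}{\sqrt N}\to\widetilde S(\tau)=\widetilde S_*+\tfrac12\delta\tau[K(\beta)\mp1],\qquad
Q_m\to q_*+\frac{\widetilde S(\tau)^2}{a^2},\qquad R_m\to R_* .
\]
For $\tau<\tau_*$ the generalisation error tends to $\frac12[1\mp K(\beta)]$.

\smallskip\noindent
{\rm\bf II.} For fixed $k$, the path $(Q,R,S)_{\nu+j}$, $0\le j\le k$, is asymptotically distributed as the frozen chain started at $(q_*,R_*,S_\nu)$: expectations of bounded continuous functions differ by $o(1)$. The frozen chain converges to $\pi$.

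\smallskip\noindent
{\rm\bf III.} Assume also {\rm(\ref{H2})}. The process $(q,R,s)_{\lfloor Nt\rfloor}$, $t\ge0$, converges in law to the unique solution, started at $(q_*,R_*,s_*)$, of
\begin{align}
\dot q&=2\eta\sigma\big[R\varphi(\beta)-\sqrt q\;\av{\varphi(u)}\,\big]+\eta^2\sigma^2\,\av{E_g},\label{qdot}\\
\dot R&=\eta\sigma\big[\varphi(\beta)-\omega\,\av{\varphi(u)}\,\big],\label{Rdot}\\
ds&=\eta\big[\gamma-\av{u\varphi(u)}\,\big]\,dt+\eta a\sigma\sqrt{\av{E_g}}\;dW,\label{sdot}
\end{align}
where $W$ is a Brownian motion. At $m=\lfloor Nt\rfloor$ we have $Q_m-q_m\to0$ in probability, locally uniformly in $t>0$. For $t>0$ and bounded continuous $f$,
\begin{equation}
\E f(Q_m,R_m,S_m)\to\E\,\av f(q(t),R(t),s(t)).
\label{fixedtime}
\end{equation}
The generalisation error converges in law to $E_g$ evaluated under this limiting distribution, and this limit is not a constant.
\end{theorem}

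We count steps directly. The Poisson clock used in \cite{rhc} makes no difference in phases I and III, and in phase II it turns the probabilities $p_\pm$ into rates.

The proof starts from the exact increments
\begin{equation}
\begin{gathered}
\Delta q=\frac{2\eta}{N}\,\epsilon\,\bJ^\perp\!\cdot\bv+\frac{\eta^2}{N^2}\,\epsilon^2|\bv^\perp|^2,\qquad
\Delta R=\frac{\eta}{N}\,\epsilon\,\bB\cdot\bxi,\\
\Delta s=\frac{\eta}{N}\,\epsilon\,\bA\cdot\bv,\qquad
\Delta S=\delta\epsilon+\Delta s .
\end{gathered}
\label{increments}
\end{equation}
Fix a time horizon $T$ and a compact set $\cK\subset\cD$ with $(q_*,R_*)$ in its interior. Positive constants $c,C$ may depend on these, but not on $N$ or $m$. Since $\epsilon\,\bJ\cdot\bxi\le0$, we have the classical bound $Q_m\le Q_0+\eta^2m/N$ of \cite{novikoff}. Up to the horizon, therefore, $Q\le C$, $|S|\le C\sqrt N$, and
\begin{equation}
\bra(\Delta q)^2+(\Delta R)^2+(\Delta s)^4\ket\le CN^{-2},\qquad |\Delta S|\le\eta .
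\label{small}
\end{equation}
This holds however large $S$ may be, which is the reason for preferring $q$ to $Q$.

Because the inputs are binary, we need the weights to be small, and to stay away from coarse lattices:
\begin{gather}
\|\bJ\|_\infty\le N^{-2/5},\label{spread}\\
\sum_i\sin^2(\kappa J_i)\ge N^{1/10}\quad\text{for all }\kappa\in[N^{2/5},N^{3/4}].\label{nonlattice}
\end{gather}
Put $n=\lceil N^{1/3}\rceil$. Call $\bJ_m$ \emph{regular} if it satisfies (\ref{spread}) and, in case at least $n$ updates have occurred, also (\ref{nonlattice}). Let $\zeta$ be the first $m$ at which $m\ge TN$, or $(q_m,R_m)\notin\cK$, or $\bJ_m$ is not regular. Appendix \ref{app:regular} shows that the last alternative has probability $o(1)$.

\begin{lemma}\label{lem:step}
Uniformly for $m<\zeta$, and up to errors $o(1)(1+|S|)$, the conditional probability of $\epsilon=\pm1$ is $p_\pm$, and
\begin{gather*}
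N\bra\Delta q\ket=F_q:=2\eta\sigma\sqrt q\,\bra\he x\ket_G+\eta^2\sigma^2E_g,\qquad
N\bra\Delta R\ket=F_R:=\eta\sigma\bra\he(\beta+y)\ket_G,\\
N\bra(\Delta s)^2\ket=\eta^2a^2\sigma^2E_g .
\end{gather*}
Once $n$ updates have occurred, also $N\bra\Delta s\ket=F_s:=\eta[\gamma-u\varphi(u)]$, provided {\rm(\ref{H2})} holds.
\end{lemma}

\begin{proof}
In all but the last assertion both sides are bounded. It is thus enough to prove convergence along sequences of weight vectors for which $Y$ has a finite limit. For these $|\bJ-\bJ^\perp|\to0$. By (\ref{spread}), (\ref{H1}) and Lindeberg's theorem,
\[
\sigma^{-1}\big(\bJ\cdot\bv/\sqrt q,\ \bB\cdot\bv,\ \bA\cdot\bv/|\bA|\big)\to(x,y,z)\quad\text{in law},
\]
with $z$ a standard Gaussian variable independent of $(x,y)$. These fields have bounded fourth moments, and $|\bv^\perp|^2/N$ is bounded and tends to $\sigma^2$ in probability. Substitution in (\ref{increments}) gives the claims. The last assertion is lemma \ref{lem:drift} of appendix \ref{app:drift} with $\bw=\bJ$. As $u\varphi(u)$ is bounded, $Q$ may be replaced there by $q$ in the same way.
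\end{proof}

By (\ref{gauss}) and $\av{p_+}=\av{p_-}$, the drifts in (\ref{qdot})--(\ref{sdot}) are exactly $\av{F_q}$, $\av{F_R}$ and $\av{F_s}$.

We also need a restoring force for $S$. The Berry--Esseen theorem gives, uniformly for $m<\zeta$,
\begin{equation}
\bra\Delta S\ket=\delta\bra\epsilon\ket+o(1)
=\tfrac12\delta\Big[K(\beta)-K\Big(\frac{S}{\sigma\sqrt Q}\Big)\Big]+o(1).
\label{Sdrift}
\end{equation}
Hence $\sgn(S)\bra\Delta S\ket\le-c$ for $|S|\ge L$, if $L\ge\eta$ is large enough. As the steps of $S$ are bounded, a second-order Taylor expansion shows, as in \cite{hajek}, that for a small fixed $\theta>0$
\[
\bra\cosh\theta(S+\Delta S)\ket\le(1-c)\cosh\theta S+C .
\]
Iterating this, and using $|S_m|\le C\sqrt N$ during the first $O(\sqrt N)$ steps, we obtain
\begin{equation}
\E[\cosh\theta S_m;\,m<\zeta]\le C\quad\text{for }m\ge C\sqrt N,\qquad\quad
\frac1N\,\E\sum_{m<\zeta}|S_m|\le C .
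\label{tight}
\end{equation}

\section{Phase I: Loss of Alignment with the Bias}

By (\ref{small}), $q$ and $R$ move by $O(N^{-1/2})$ in probability during $O(\sqrt N)$ steps. So, with probability tending to one, $\zeta$ is not reached, and $q$ and $R$ are conserved in the limit. The identity $Q=q+S^2/(a^2N)$ gives the law for $Q$ once we have the law for $S$.

Suppose $\widetilde S_*\ne0$. While $\pm S\ge N^{1/4}$, the drift (\ref{Sdrift}) equals $\frac12\delta[K(\beta)\mp1]+o(1)$. The martingale part of $S$ is $O(N^{1/4})$ in probability, by Doob's inequality. Thus $S/\sqrt N$ follows the stated line, and $|S|$ falls below $N^{1/4}$ after $(\tau_*+o(1))\sqrt N$ steps. Until then the student's output is $\pm1$ with probability $1-o(1)$, which gives the generalisation error.

Outside $[-L,L]$ the drift of $|S|$ is at most $-c$. From any value $S'$, the expected further time to $\min(\nu,\zeta)$ is therefore at most $|S'|/c$. This is $o(\sqrt N)$ when $|S'|\le N^{1/4}$, and also when $S'=S_0$ and $\widetilde S_*=0$. Part I is proved.

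\section{Phase II: Equilibration on a Lattice}
\label{sec:II}

Start (\ref{rule}) from any sequence of vectors for which $\|\bJ\|_\infty\to0$ and $Y$ converges in $\cD\times\RR$. In one step $\|\bJ\|_\infty$, $Q$, $q$, $R$ and $s$ change by $o(1)$ in probability, and $\Delta S=\delta\epsilon+o(1)$. The proof of lemma \ref{lem:step} shows that $\epsilon=\pm1$ with limiting probability $p_\pm$. By induction, any fixed number of steps converges in law to the frozen chain. Since the sequence was arbitrary, the approximation is uniform over starting states with $m<\zeta$ and $S_m$ in a bounded set. Together with the next lemma this proves part II.

\begin{lemma}\label{lem:chain}
The distribution $\pi$ exists. The frozen chain converges to it in total variation, locally uniformly in the starting point $Y$. Let $f$ be continuous, and bounded when $(q,R)$ ranges over a compact set. Then $\av f$ is continuous, and it is $C^1$ if the first derivatives of $f$ have the same two properties.
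\end{lemma}

\begin{proof}
The functions $p_\pm$ are positive and $C^1$, with bounded first derivatives when $(q,R)$ ranges over a compact set. As $S$ increases, $p_+$ decreases to zero and $p_-$ increases. Locally uniformly in $Y$, the ratios
\[
p_+(S+j\delta)\big/p_-(S+(j+1)\delta),\qquad j\ge0,
\]
thus have bounded derivatives and tend to zero. Their partial products $\pi(S+j\delta)/\pi(S)$ are therefore $O(2^{-j})$, and so are the first derivatives of these products. The same holds in the negative direction. This gives the existence of $\pi$ and the claims about $\av f$.

The chain is irreducible and aperiodic, and $\pi$ is stationary by (\ref{balance}). Its distance from $\pi$ after $k$ steps therefore decreases to zero. This distance is continuous in $Y$, so Dini's theorem applies.
\end{proof}

\section{Phase III: Learning on a Moving Lattice}
\label{sec:III}

We first check that (\ref{qdot})--(\ref{sdot}) can be solved for all time. The coefficients are $C^1$ by lemma \ref{lem:chain}, and periodic in $s$, so there is a unique solution until $(q,R)$ leaves every compact subset of $\cD$. We have $\dot q\le C(1+\sqrt q)$, which bounds $q$ from above on $[0,T]$. Also $\dot R=\av{F_R}>0$, because $\he(\beta+y)=|\he||\beta+y|$. By periodicity in $s$, there is a deterministic initial interval on which $q\ge c$ and $\dot R\ge c$; afterwards $q\ge R^2\ge c$. Finally,
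\[
\frac{d}{dt}(q-R^2)=-\frac{2\eta\sigma\,\av{\varphi(u)}}{\sqrt q}\,(q-R^2)+\eta^2\sigma^2\av{E_g}\ \ge\ -C(q-R^2).
\]
Up to time $T$, then, $(q,R)$ stays in a deterministic compact subset of $\cD$. We choose $\cK$ to contain this set in its interior.

The next lemma lets us replace functions of $S$ by their averages over $\pi$. Write $X_m=(q_m,R_m,s_m)$, so that $\av f(Y_m)=\av f(X_m)$.

\begin{lemma}\label{lem:average}
For $f$ as in lemma \ref{lem:chain},
\[
\max_{M\le\zeta}\Big|\frac1N\sum_{m<M}\big[f(Y_m)-\av f(X_m)\big]\Big|\to0\quad\text{in probability}.
\]
\end{lemma}

\begin{proof}
Put $g=f-\av f$. Its $\pi$-average is zero on every lattice. By section \ref{sec:II}, $\E(g(Y_{m+k})|\cF_m)$ tends to zero as first $N$ and then $k$ tends to infinity, uniformly for $m<\zeta$ and bounded $S_m$. Large values of $S_m$ are controlled by (\ref{tight}), so
\begin{equation}
\lim_{k\to\infty}\ \limsup_{N\to\infty}\ \max_{m\ge C\sqrt N}\
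\E\Big[\,\big|\E(g(Y_{m+k})|\cF_m)\big|\,;\ m<\zeta\Big]=0 .
\label{mixing}
\end{equation}
The bounded variables $1_{m<\zeta}[g(Y_{m+k})-\E(g(Y_{m+k})|\cF_m)]$ are orthogonal when their indices differ by at least $k$. Their sum over $m<Nt$, divided by $N$, is thus $O(\sqrt{k/N})$ in $L^2$. Shifting the index by $k$ costs $O(k/N)$, and the first $C\sqrt N$ terms cost $O(N^{-1/2})$. This proves convergence at $M=\min(\lfloor Nt\rfloor,\zeta)$ for each $t$. Uniformity follows because $g$ is bounded.
\end{proof}

We use the standard diffusion approximation \cite[chapter 7, theorem 4.1]{ek} in the following form.

\begin{quote}
Let $F$ and $\Sigma$ be bounded and Lipschitz. Let $X^N=X^N(0)+U^N+M^N$, where $X^N(0)$ converges, $U^N$ is adapted, and $M^N$ is a martingale with predictable bracket $V^N$. Suppose that on $[0,T]$ the largest jumps of $X^N$ and $U^N$ tend to zero in $L^2$, and that of $V^N$ in $L^1$. Suppose also that $U^N-\int_0^tF(X^N)$ and $V^N-\int_0^t\Sigma\Sigma^{\sf T}(X^N)$ tend to zero uniformly, in probability. Then $X^N$ converges in law to the solution of $dX=F\,dt+\Sigma\,dW$.
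\end{quote}

Multiply the coefficients of (\ref{qdot})--(\ref{sdot}) by a smooth function of $(q,R)$ which equals one on $\cK$ and has compact support in $\cD$. Take $X^N(t)=X_{\lfloor Nt\rfloor}$ until $t=\zeta/N$, and continue with the modified diffusion afterwards; a similar localisation is used in \cite{reents}. Let $U^N$ be the compensator of $X^N$. By (\ref{small}) the jump conditions hold, and all brackets involving $q$ or $R$ tend to zero.

Lemma \ref{lem:step} gives the remaining conditional moments. By (\ref{tight}) its errors contribute $o(1)$ to $U^N$ and $V^N$, and lemma \ref{lem:average} replaces its right-hand sides by their averages. Two terms are left over.

First, lemma \ref{lem:step} does not give $\bra\Delta s\ket$ before the $n$th update. But before $\zeta$ the probability of an update is at least $c$, by lemma \ref{lem:step} for $|S|\le L$ and by (\ref{Sdrift}) otherwise. On average only $O(N^{1/3})$ steps are affected, and each has $|\bra\Delta s\ket|\le CN^{-1/2}$. Second, the bracket of $s$ contains $\sum\bra\Delta s\ket^2$. This is at most $CN^{-1/2}\sum|\bra\Delta s\ket|$, whose expectation is $O(N^{-1/2})$.

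So $X^N$ converges. The limit keeps $(q,R)$ in the interior of $\cK$, whence $\zeta\ge TN$ with probability tending to one, and the localisation can be removed.

By (\ref{tight}), $\max|S_m|$ over $C\sqrt N\le m<\zeta$ is $O(\log N)$ in probability, so $Q_m-q_m\to0$ there. Equation (\ref{fixedtime}) now follows from (\ref{mixing}) with $m+k=\lfloor Nt\rfloor$. By lemma \ref{lem:step} the generalisation error is $E_g(Y_m)+o(1)$ in probability. For $t>0$ we have $\omega>0$, so that
\[
\frac{\partial E_g}{\partial u}=-\varphi(u)\,K\Big(\frac{\beta-\omega u}{\sqrt{1-\omega^2}}\Big)>0\qquad\text{for all large }u .
\]
Since $\pi$ gives positive weight to every lattice point, the limit is not a constant. This completes the proof of the theorem. \qed

\bigskip
We now compare part III with \cite{rhc}. Stationarity of $\pi$, applied to the function $S^2$, gives $2\eta\,\av{S\bra\he\ket_G}+\eta^2a^2\av{E_g}=0$. Adding this to (\ref{qdot}), and writing $Q$ for $q$, we obtain
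\begin{equation}
\dot Q=2\eta\sigma\sqrt Q\;\av{\bra\he(u+x)\ket_G}+\eta^2\av{E_g},\qquad
\dot R=\eta\sigma\,\av{\bra\he(\beta+y)\ket_G}.
\label{RHC}
\end{equation}
These are equations (15) and (16) of \cite{rhc}, with $\pi$ as the conditional distribution of $S$.

Their equation (26) for the joint distribution, from which their (17) is deduced, contains a term of order $N$. That term expresses stationarity under the frozen chain, which is the content of (\ref{fixedtime}). It drops out for test functions $f$ that are $\delta$-periodic in $S$, and the remaining terms then read
\[
\frac{d}{dt}\,\E f=\E\Big[\av{F_q}\,\partial_Qf+\av{F_R}\,\partial_Rf
+\tfrac12\eta^2a^2\sigma^2\,\av{E_g}\,\partial_S^2f\Big].
\]
It\^o's formula applied to (\ref{qdot})--(\ref{sdot}) gives the same equation with the extra term $\av{F_s}\,\partial_Sf$ inside the bracket. The term arises because the field $z$ is independent of $(x,y)$ only to leading order, and the correction accumulates over $N$ steps. Furthermore $\pi$ depends on the random position $s$ of the lattice, so (\ref{RHC}) need not have a deterministic solution. Neither effect can be dropped.

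\begin{proposition}
Let $\beta\ne0$, $\gamma=\beta\varphi(\beta)$ and $R_*=0$, and let $q_*$ be small enough. Then $\av{F_s}(q_*,0,\delta/2)\neq0$. Moreover, for a non-empty open set of $s_*$, the variable $q(t)$ is not deterministic for any sufficiently small $t>0$.
\end{proposition}

\begin{proof}
At $R=0$ we have $p_\pm=\Phi(\pm\beta)\Phi(\mp u)$. From $\av{p_+}=\av{p_-}$ we get $\av{\Phi(u)}=\Phi(\beta)$, so $\av{E_g}=2\Phi(\beta)\Phi(-\beta)$ does not depend on $s$.

Now let $q\to0$. On $\delta/2+\delta\Z$ we have $|u|\to\infty$ uniformly, so $\av{\varphi(u)}\to0$ and $\av{F_s}\to\eta\gamma\ne0$. On $\delta\Z$ the ratios $\pi(\pm\delta)/\pi(0)$ stay bounded, and the successive ratios further out tend uniformly to zero. There $\av{\varphi(u)}\ge\varphi(0)\pi(0)\ge c$.

For small $q_*$ it follows that $\av{F_q}(q_*,0,s)$ is not constant in $s$. Choose $s_*$ where its derivative is non-zero. By Taylor's formula in (\ref{qdot}), the variable $t^{-3/2}[q(t)-q_*-t\,\av{F_q}(q_*,0,s_*)]$ converges in law, as $t\to0$, to a non-zero multiple of $\int_0^1W(t')\,dt'$.
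\end{proof}

\section{Long-Time Behaviour of the Generalisation Error}

The power law in \cite{rhc} concerns an approximation, in which the averages in (\ref{RHC}) are replaced by values at $u=\beta$. It is obtained there from an ansatz, and can be proved directly as follows.

Put $\omega=\cos\vartheta$, $\alpha=\eta\sigma\varphi(\beta)$ and $\rho=\sqrt{Q-R^2}$. The derivative $\partial E_g/\partial\omega$ is $-2$ times the joint density of $(x,y)$ at $(-\beta,-\beta)$. With (\ref{gauss}), the approximate equations become
\[
E_g=\frac1\pi\int_0^\vartheta\! e^{-\beta^2/(1+\cos\vartheta')}d\vartheta',\qquad
\dot R=\alpha(1-\cos\vartheta),\qquad
\frac{d\rho^2}{dt}=\sin\vartheta\,\Big[\frac{\eta^2E_g}{\sin\vartheta}-2\alpha\rho\Big].
\]
For $0<\vartheta\le\pi/2$ the ratio $E_g/\sin\vartheta$ lies between positive constants, and hence so does $\rho$. Since $\cot\vartheta=R/\rho$, we find $\dot R\asymp(1+R)^{-2}$ and $\vartheta\asymp t^{-1/3}$. In particular $\int^\infty\sin\vartheta\,dt=\infty$ and $E_g/\sin\vartheta\to e^{-\beta^2/2}/\pi$. The last equation then forces $\rho\to\rho_\infty=\eta/(\sigma\sqrt{2\pi})$. Thus $R^3\sim\frac32\alpha\rho_\infty^2t$ and
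\[
E_g\sim\frac{e^{-\beta^2/2}\rho_\infty}{\pi R}\sim\Big[\frac{2}{3\pi^3(1-a^2)}\Big]^{1/3}e^{-\beta^2/3}\;t^{-1/3},
\]
which is equation (21) of \cite{rhc}. We do not claim this prefactor for the exact equations (\ref{qdot})--(\ref{sdot}).

\section{Discussion}

All three phases come from the same splitting of an update. The part along $\bA$ moves $S$ by a multiple of $\delta$, and the remainder moves $(q,R,s)$ slowly. Once $Q$ has been replaced by $q$, the unbounded variable $S$ enters the slow equations only through bounded functions. This is why a central limit theorem and the convergence of a birth--death chain are enough to average them, with no estimate of a mixing rate.

The lattice position affects $Q$ and $R$ only through sums of smooth functions over $s+\delta\Z$. One expects such sums to depend very weakly on $s$ when the lattice is fine, which would be consistent with the simulations in \cite{rhc}. We have not quantified this, nor determined the long-time behaviour of the exact equations.

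\appendix
\section{Regularity of the Weights}
\label{app:regular}

\begin{lemma}\label{lem:regular}
With probability tending to one, $\bJ_m$ is regular for all $m\le\zeta$.
\end{lemma}

\begin{proof}
For (\ref{spread}) we apply Gronwall's inequality to the largest coordinate, as is done for smooth losses in \cite{gj}. For any vector $\bw$, the sign of $\bw\cdot\bxi-w_i\xi_i$ is independent of $v_i$, and differs from that of $\bw\cdot\bxi$ only if $|\bw\cdot\bxi|\le|w_i|$. By the Berry--Esseen theorem,
\[
|\bra v_i\sgn(\bw\cdot\bxi)\ket|\le C\|\bw\|_\infty/|\bw| .
\]
Before $\zeta$, each coordinate of $\Delta\bJ^\perp=\eta\epsilon\bv^\perp/N$ therefore has conditional mean at most $C(\|\bB\|_\infty+\|\bJ\|_\infty)/N$ in modulus. The martingale parts have steps $O(1/N)$. By Azuma's inequality they all stay below $N^{-1/2}\log N$ with probability $1-o(1)$. Also $\|\bJ-\bJ^\perp\|_\infty\le CN^{-1/2}$. Hence
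\[
\|\bJ_m\|_\infty\le o(N^{-2/5})+\frac CN\sum_{j<m}\|\bJ_j\|_\infty\qquad(m\le\zeta),
\]
and (\ref{spread}) follows.

For (\ref{nonlattice}) we take a union bound over the last $n$ updates. Fix $\kappa$ in the given range, times $j_1<\cdots<j_n<TN$ and signs $e_1,\ldots,e_n$. Put
\[
\bJ'=\bJ_{j_1}+\frac\eta N\sum_{l=1}^ne_l\,\bxi_{j_l},\qquad
\ell=\frac{\eta\sigma\kappa\sqrt n}{N}=O(N^{-1/12}).
\]
Given $\cF_{j_1}$, each $\kappa J_i'$ is a constant plus $\ell Z_i$, where the $Z_i$ are independent standardised sums of $n$ independent terms. By the Berry--Esseen theorem, $Z_i$ lies in each of $[1,2]$ and $[-2,-1]$ with probability at least $1/10$. One of these events moves $\kappa J_i'$ away from the point of $\pi\Z$ nearest to the constant, and leaves it at distance at least $\ell$ from $\pi\Z$. Hoeffding's inequality now gives
\[
\sum_i\sin^2(\kappa J_i')\ge cN\ell^2\ge cN^{2/15},
\]
except with probability $e^{-cN}$.

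There are only $e^{o(N)}$ choices of the times, the signs and a value of $\kappa$ on a grid of spacing $1/N$. Every $\bJ_m$ with $m\le\zeta$ that follows at least $n$ updates is one of the vectors $\bJ'$. The derivative in $\kappa$ of the sum in (\ref{nonlattice}) is at most $\sum_i|J_i|\le C\sqrt N$ in modulus, so the bound extends from the grid to the whole range.
\end{proof}

\section{The Drift of the Lattice}
\label{app:drift}

The field $\bA\cdot\bv$ is of order $\sqrt N$, so the central limit theorem does not determine $N\bra\Delta s\ket$. We use the classical method of smoothing and Fourier inversion \cite[chapter XVI]{feller}.

\begin{lemma}\label{lem:drift}
Let $c\le|\bw|\le C$, and let {\rm(\ref{spread})} and {\rm(\ref{nonlattice})} hold for $\bw$. Put $\mu=\bw\cdot\bA$ and $u=\mu/(\sigma|\bw|)$. Then
\[
\tfrac12\bra(\bA\cdot\bv)\sgn(\bw\cdot\bxi)\ket=u\varphi(u)+O\big(N^{-1/40}(1+|u|)\big).
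\]
\end{lemma}

\begin{proof}
Put $h(x)=\bra e^{ix\xi_j}\ket=\cos x+ia\sin x$. Then $|h(x)|^2=1-\sigma^2\sin^2x\ge a^2$ and $\bra v_je^{ix\xi_j}\ket=i\sigma^2\sin x$. With $H=\bw\cdot\bxi$,
\[
\chi(\kappa):=\bra e^{i\kappa H}\ket=\prod_jh(\kappa w_j),\qquad
\psi(\kappa):=\bra(\bA\cdot\bv)e^{i\kappa H}\ket=ia\sigma^2\chi(\kappa)\sum_j\frac{\sin\kappa w_j}{h(\kappa w_j)} .
\]
We have $|\psi|\le CN|\chi|$ and $|\chi|\le\exp(-\frac12\sigma^2\sum_j\sin^2\kappa w_j)$. So $|\chi|\le e^{-c\kappa^2}$ for $|\kappa|\le N^{2/5}$, by (\ref{spread}). Set $r=N^{-7/10}$. In the two integrals containing $e^{-r^2\kappa^2/2}$ below, the range $|\kappa|>N^{2/5}$ contributes less than any power of $N$: up to $N^{3/4}$ use (\ref{nonlattice}), and beyond it use that factor.

We first replace $\sgn H$ by $K(H/r)$. The two differ by at most $e^{-H^2/2r^2}$, and
\[
\bra e^{-H^2/2r^2}\ket=\frac{r}{\sqrt{2\pi}}\int\!d\kappa\;\chi(\kappa)\,e^{-r^2\kappa^2/2}\le Cr .
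\]
By H\"older's inequality with exponents $4$ and $4/3$, the replacement costs at most $C\sqrt N\,r^{3/4}=CN^{-1/40}$. Next,
\begin{equation}
\tfrac12\bra(\bA\cdot\bv)K(H/r)\ket=\frac1{2\pi}\int\!\frac{d\kappa}{\kappa}\;{\rm Im}\,\psi(\kappa)\,e^{-r^2\kappa^2/2}.
\label{inversion}
\end{equation}
For $|x|\le1$ we have $\sin x/h(x)=x-iax^2+O(|x|^3)$ and $h(x)=e^{iax-\sigma^2x^2/2}+O(|x|^3)$. Both $h(x)$ and this exponential have modulus at most $e^{-cx^2}$, and $\sum_j|w_j|^3\le CN^{-2/5}$. Replacing the factors of $\chi$ one at a time, we find for $|\kappa|\le N^{2/5}$
\[
\psi(\kappa)=\sigma^2\big(i\kappa\mu+a^2|\bw|^2\kappa^2\big)\,e^{i\kappa\mu-\sigma^2|\bw|^2\kappa^2/2}
+O\big(N^{-2/5}(1+|\mu|)\,|\kappa|^3e^{-c\kappa^2}\big).
\]
Within the permitted error, (\ref{inversion}) therefore equals
\[
\frac{\sigma^2}{2\pi}\int\!d\kappa\,\big[\mu\cos\kappa\mu+a^2|\bw|^2\kappa\sin\kappa\mu\big]e^{-\sigma^2|\bw|^2\kappa^2/2}
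=\sigma^2u\varphi(u)+a^2u\varphi(u)=u\varphi(u).\qedhere
\]
\end{proof}

Finally we verify the assumptions for random teachers. Let $\bB=\bb/|\bb|$, where the $b_i$ are independent and identically distributed, with a density, zero mean and a finite tenth moment. This includes the uniform distribution on the sphere. Then $\max_i|b_i|=o(N^{1/10})$ and $|\bb|\asymp\sqrt N$ almost surely, and $\bB\cdot\bA$ is asymptotically Gaussian with variance $a^2$. So the teacher satisfies (\ref{H1}).

The characteristic function of a density stays away from $1$ outside any neighbourhood of the origin, whence $\E\sin^2(xb_1)\ge c\min(1,x^2)$. Chernoff's bound on a fine grid of $x\in[cN^{-1/10},CN^{1/4}]$ gives $\sum_i\sin^2(xb_i)\ge cN^{4/5}$ throughout this interval, with probability tending to one. Thus $\bB$ satisfies (\ref{nonlattice}), and lemma \ref{lem:drift} gives $\gamma=\beta\varphi(\beta)$.

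For binary teachers, $B_i=\pm N^{-1/2}$, no smoothing is needed. Let $l$ be whichever of $\sqrt N\bB\cdot\bxi$ and $\sqrt N\bB\cdot\bxi+1$ is odd. In place of (\ref{inversion}) use $\sgn l=\pi^{-1}\int_{-\pi/2}^{\pi/2}dx\,\sin(lx)/\sin x$, with $x=\kappa/\sqrt N$. The bound $|\chi|\le e^{-c\kappa^2}$ now holds on the whole range, and dominated convergence gives the same value of $\gamma$.

\begin{thebibliography}{99}
\bibitem{rosenblatt} F.~Rosenblatt, \emph{Principles of Neurodynamics}, Spartan, 1962.
\bibitem{novikoff} A.B.J.~Novikoff, On convergence proofs on perceptrons, \emph{Proc. Symp. Mathematical Theory of Automata} {\bf 12} (1962) 615.
\bibitem{mace} C.W.H.~Mace and A.C.C.~Coolen, Statistical mechanical analysis of the dynamics of learning in perceptrons, \emph{Statistics and Computing} {\bf 8} (1998) 55; arXiv:cond-mat/9705243.
\bibitem{reents} G.~Reents and R.~Urbanczik, Self-averaging and on-line learning, \emph{Phys. Rev. Lett.} {\bf 80} (1998) 5445; arXiv:cond-mat/9805339.
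\bibitem{bgj} G.~Ben Arous, R.~Gheissari and A.~Jagannath, High-dimensional limit theorems for SGD: effective dynamics and critical scaling, \emph{Advances in Neural Information Processing Systems} {\bf 35} (2022).
\bibitem{gj} R.~Gheissari and A.~Jagannath, Universality of high-dimensional scaling limits of stochastic gradient descent, arXiv:2512.13634 (2025).
\bibitem{sollich} P.~Sollich and D.~Barber, Online learning from finite training sets and robustness to input bias, \emph{Neural Computation} {\bf 10} (1998) 2201.
\bibitem{rhc} H.C.~Rae, J.A.F.~Heimel and A.C.C.~Coolen, Non-deterministic learning dynamics in large neural networks due to structural data bias, arXiv:cond-mat/0007232 (2000). Equation numbers refer to this version.
\bibitem{khasminskii} R.Z.~Khasminskii, On stochastic processes defined by differential equations with a small parameter, \emph{Theory Probab. Appl.} {\bf 11} (1966) 211.
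\bibitem{hajek} B.~Hajek, Hitting-time and occupation-time bounds implied by drift analysis with applications, \emph{Adv. Appl. Probab.} {\bf 14} (1982) 502.
\bibitem{ek} S.N.~Ethier and T.G.~Kurtz, \emph{Markov Processes: Characterization and Convergence}, Wiley, 1986.
\bibitem{feller} W.~Feller, \emph{An Introduction to Probability Theory and Its Applications}, vol.~II, 2nd ed., Wiley, 1971.
\end{thebibliography}

\end{document}
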